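# A Large-update Interior Point Algorithm for Approximate KKT Points of Quadratic Semidefinite Optimization Problems Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyghami and Fathi Hafshejani proved that a large-update Interior Point Method (IPM) solves convex quadratic semidefinite optimization problems in $O(\sqrt n\log n\log\frac n\epsilon)$ iterations. We remove the convexity assumption. Let $\rho$ be the largest negative curvature of the objective along a chord of the feasible set, and assume that it is finite. Given a strictly feasible start in a wide neighborhood of the central path, with initial barrier parameter one, and given $0<\epsilon\le1$ and $1\le p\le\infty$, our algorithm finds a primal-dual feasible triple whose complementarity error in the $p$-norm is at most $\epsilon$ within
$$O\Big(\sqrt n\log\frac{2n}{\epsilon}+n^{\frac1{2p}}\,\frac{\rho}{\epsilon}\Big)$$
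iterations. Each iteration solves a Newton system with one scalar parameter, and $\rho$ need not be known. For convex problems $\rho=0$, and the earlier theorem follows without the factor $\log n$. For nonconvex problems the output is an approximate KKT point, and the coefficient $n^{1/(2p)}$ is the square root of the one given by the interior trust-region bound for quadratic programming.

**Keywords:** Quadratic semidefinite optimization, Nonconvex objective, Large-update interior point methods, Kernel function, Iteration complexity.

**Mathematics subject classification:** 90C22, 90C26, 90C51.

## 1. Introduction

We study the Quadratic Semidefinite Optimization (QSDO) problem
$$(P)\qquad \min\ f(X):=C\bullet X+\tfrac12X\bullet\Omega(X)\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (1\le i\le m),\quad X\succeq0,$$
and the associated problem
$$(D)\qquad \max\ b^Ty-\tfrac12X\bullet\Omega(X)\quad\text{s.t.}\quad \sum_{i=1}^my_iA_i-\Omega(X)+S=C,\quad S\succeq0 .$$
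The matrices $C,A_1,\dots,A_m$ belong to the space $S^n$ of symmetric matrices of order $n$, and the $A_i$ are linearly independent. The linear operator $\Omega:S^n\to S^n$ is self-adjoint, but it is **not** assumed to be positive semidefinite.

A triple $(X,y,S)$ is *strictly feasible* if it satisfies the equations of both problems and $X,S\succ0$. We call such a triple an *$\epsilon$-KKT point in the $p$-norm* if the vector of eigenvalues of $XS$ satisfies
$$\|\lambda(XS)\|_p\le\epsilon. \tag{1.1}$$
For $p=1$, this is the usual stopping rule $X\bullet S\le\epsilon$.

Let $\mathcal F$ be the feasible set of (P). We measure nonconvexity by
$$\rho:=\sup_{Y,Z\in\mathcal F}\ \big\{-(Y-Z)\bullet\Omega(Y-Z)\big\}\ \ge0, \tag{1.2}$$
and assume throughout that $\rho<\infty$. This holds for every convex problem, where $\rho=0$, and whenever $\mathcal F$ is bounded. We also assume that a strictly feasible triple $(X^0,y^0,S^0)$ is given such that, for a constant $\gamma\in(0,1]$,
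$$\mu^0:=\lambda_{\min}(X^0S^0)\ \ge\ \gamma\,\frac{X^0\bullet S^0}{n}. \tag{1.3}$$

For the convex case, known as CQSDO, Nie and Yuan [13] obtained the bound $O(\sqrt n\log\frac n\epsilon)$ by potential reduction. Large-update methods, which reduce the barrier parameter by a constant factor, have traditionally had weaker bounds. Peng et al. [14] reached $O(\sqrt n\log n\log\frac n\epsilon)$ for linear and semidefinite optimization with self-regular kernel functions, and Bai et al. [2] enlarged the class of usable kernels. Wang and Bai [17] carried this bound over to CQSDO. Peyghami and Fathi Hafshejani [15] then proved it for a kernel with a trigonometric barrier term.

The order $\sqrt n\log\frac n\epsilon$ was attained in wide neighborhoods by Ai and Zhang [1] for monotone complementarity problems, and by Li and Terlaky [10] for semidefinite optimization. More recently, Touil and Fathi-Hafshejani [16] reported a kernel that bridges the gap between large and small updates in linear optimization. All of these analyses concern convex or monotone problems.

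For nonconvex quadratic programming, Ye [18] gave a fully polynomial approximation scheme for KKT points, with running time nearly linear in $1/\epsilon$. Haeser et al. [7] proved that an interior trust-region method needs $O(1/\epsilon)$ iterations for the criterion with $p=\infty$. When it is used for the $p$-norm, this bound acquires the factor $n^{1/p}$, so it becomes $O(n/\epsilon)$ for the complementarity gap. For general smooth objectives over cones, Dvurechensky and Staudigl [4] and He and Lu [8] obtained bounds of order $\epsilon^{-3/2}$. Fearnley et al. [5] showed that computing KKT points of box-constrained quadratic programs is CLS-complete, so a logarithmic dependence on $\epsilon$ is not expected in general.

In this paper, we give a single large-update algorithm for both settings. Under the assumptions above, and for $0<\epsilon\le n^{1/p}\mu^0$, it finds a point satisfying (1.1) in
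$$O\Big(\sqrt n\log\frac{2n\mu^0}{\epsilon}+n^{\frac1{2p}}\frac\rho\epsilon\Big) \tag{1.4}$$
iterations. This has two consequences.

* For $p=1$, the conclusion of [15] holds without the factor $\log n$, and with convexity weakened to $\rho=O\big(\epsilon\log\frac{2n\mu^0}\epsilon\big)$.
* For arbitrary finite $\rho$, the coefficient of $1/\epsilon$ drops from $n$ to $\sqrt n$ when $p=1$, and from $\sqrt n$ to $n^{1/4}$ when $p=2$.

When $\rho=0$, the order in (1.4) equals that of [13]. The new contribution is the bound for $\rho>0$. To our knowledge, the reduction of $n^{1/p}$ to $n^{1/(2p)}$ has not been published even for quadratic programming. Unlike [4, 7, 8, 18], we establish first-order conditions only.

The algorithm keeps two primal points. An auxiliary point $U$ is centered against the dual slack $S$, and the actual iterate $X$ is a running average of the points $U$. If the averaging weight is large, the barrier function decreases at $X$. If the weight has to be small, it decreases at $U$.

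Several ingredients have precedents. The averaging step has the form of a Frank–Wolfe step [6], and the relation between the two sequences resembles that between replicator dynamics and its time average [9]. We use Nesterov–Todd scaling [12] and a square-root centering equation of Darvay's type [3]. Positive and negative parts are treated separately as in [1, 10], and the scalar parameter is chosen as in trust-region methods [11].

Section 2 collects some algebraic facts. The proximity function is introduced in Section 3 and the algorithm in Section 4. Section 5 deals with the step size and the decrease that it produces. The iteration bound is derived in Section 6, and Section 7 concludes.

We write $E$ for the identity matrix, $e$ for the all-one vector and $A\bullet B=Tr(A^TB)$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $1/\infty=0$. We put $[t]^+=\max\{t,0\}$, applied entrywise to vectors and to the eigenvalues of symmetric matrices. A subscript $+$ marks a value after one iteration. Arithmetic, including the computation of eigenvalues and scalar roots, is exact.

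## 2. Preliminaries

The first lemma takes the place of weak duality.

**Lemma 2.1.** *Let $(X,y,S)$ be strictly feasible. For every $Y\in\mathcal F$,*
$$f(Y)=f(X)+S\bullet(Y-X)+\tfrac12(Y-X)\bullet\Omega(Y-X). \tag{2.1}$$
*In particular, $f(X)-\inf_{\mathcal F}f\le X\bullet S+\rho/2$.*

*Proof.* We have $\nabla f(X)=S+\sum_iy_iA_i$ and $A_i\bullet(Y-X)=0$, so (2.1) is the Taylor expansion of $f$. The second claim follows from $S\bullet Y\ge0$ and (1.2). □

Thus, for a convex problem, an $\epsilon$-KKT point in the $1$-norm is $\epsilon$-optimal.

For $U,S\succ0$ and $\mu>0$, the Nesterov–Todd scaling is given by
$$D:=\Big(U^{\frac12}\big(U^{\frac12}SU^{\frac12}\big)^{-\frac12}U^{\frac12}\Big)^{\frac12},\qquad V:=\frac{D^{-1}UD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu}. \tag{2.2}$$
The matrix $V^2$ is similar to $US/\mu$. The next lemma will control these eigenvalues after a step.

**Lemma 2.2.** *Let $T,Q\in S^n$ with $T\succeq E$ and $\|Q\|<1$. Then $T\pm Q\succ0$, and the vector $v$ of square roots of the eigenvalues of $(T+Q)(T-Q)$ satisfies*
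$$\|[v-e]^+\|\le\|T-E\|,\qquad \|[e-v]^+\|\le\|Q\|^2 .$$

*Proof.* Positive definiteness is clear, so the product has real positive eigenvalues. Its symmetric part is $T^2-Q^2$. By the real Schur decomposition, there is an orthonormal basis $o_1,\dots,o_n$ with
$$v_i^2=o_i^T(T+Q)(T-Q)o_i=\|To_i\|^2-\|Qo_i\|^2 .$$
Hence $v_i\le\|To_i\|\le1+\|(T-E)o_i\|$, which gives the first inequality. If $v_i<1$, then $\|To_i\|\ge1$ yields $1-v_i\le1-v_i^2\le\|Qo_i\|^2$. Summing over $i$ gives the second. □

## 3. The Proximity Function and Its Properties

We work with twice the logarithmic kernel function,
$$\psi(t)=t^2-1-2\log t,\qquad t>0 .$$

**Lemma 3.1.** *For $t>0$, we have:*

i) $(t-1)^2\le\psi(t)\le(t-t^{-1})^2$;

ii) $t^2\le2+2\psi(t)$;

iii) $|t-t^{-1}|\le3|t-1|$, *if $t\ge\frac12$.*

*Proof.* For (i), apply $\log x\le x-1$ at $x=t$ and at $x=t^{-2}$. At $x=t^2/2$, the same inequality gives $\log t^2\le t^2/2$, which is (ii). Part (iii) follows from $t-t^{-1}=(t-1)(1+t^{-1})$. □

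For $Y,S\succ0$, let
$$\Psi(Y,S):=\sum_{i=1}^n\psi\Big(\sqrt{\lambda_i(YS)/\mu}\Big)=\frac{Y\bullet S}{\mu}-n-\log\det\frac{YS}{\mu}.$$
This function is nonnegative, and it is convex in $Y$.

A *state* consists of a strictly feasible triple $(X,y,S)$ and a positive definite matrix $U\in\mathcal F$. Its proximity is
$$\Gamma:=\Psi(X,S)+\Psi(U,S)+[r]^+,\qquad\text{where}\quad r:=\frac{(U-X)\bullet\Omega(U-X)}{2\mu}. \tag{3.1}$$

**Lemma 3.2.** *For every state, we have:*

i) $\|\lambda(XS)\|_p\le2\mu\,(n^{1/p}+\Gamma)$;

ii) *if $\mu$ is replaced by $(1-\theta)\mu$ with $0<\theta<1$, the new proximity is at most $\dfrac{(1+\theta)\Gamma+4\theta n}{1-\theta}$.*

*Proof.* Part (i) follows from Lemma 3.1(ii), the triangle inequality and $\|\cdot\|_p\le\|\cdot\|_1$. For (ii), Lemma 3.1(ii) gives
$$\psi\Big(\frac{t}{\sqrt{1-\theta}}\Big)\le\psi(t)+\frac{\theta t^2}{1-\theta}\le\frac{(1+\theta)\psi(t)+2\theta}{1-\theta}.$$
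Sum this over the $2n$ eigenvalues in (3.1), and note that $r$ is divided by $1-\theta$. □

The proximity also controls the primal barrier function
$$\phi(Y):=\frac{f(Y)}{\mu}-\log\det Y,\qquad \phi^*:=\inf\{\phi(Y):Y\in\mathcal F,\ Y\succ0\}.$$

**Lemma 3.3.** *For every state and every positive definite $Y\in\mathcal F$,*
$$\phi(Y)-\phi(X)=\Psi(Y,S)-\Psi(X,S)+\frac{(Y-X)\bullet\Omega(Y-X)}{2\mu}. \tag{3.2}$$
*Moreover, $\phi^*$ is finite and*
$$0\le\phi(X)+\phi(U)-2\phi^*\le\Gamma+\frac\rho\mu. \tag{3.3}$$

*Proof.* Identity (3.2) is a restatement of (2.1). Together with $\Psi(Y,S)\ge0$ and (1.2), it implies
$$\phi(X)-\phi^*\le\Psi(X,S)+\frac{\rho}{2\mu}.$$
At $Y=U$, it reads $\phi(U)-\phi(X)=\Psi(U,S)-\Psi(X,S)+r$. Adding this to twice the last inequality gives (3.3). □

## 4. A Primal-dual IPM for QSDO

Throughout, $\eta:=10^{-3}$. We make no attempt to optimize constants.

Given a state, let $D$ and $V$ be the scaling (2.2) of the pair $(U,S)$, and put
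$$\sigma:=\|[V-E]^+\| .$$
The algorithm will maintain the invariant
$$\|[E-V]^+\|\le\frac\eta2. \tag{4.1}$$
The centering term is
$$H:=[E-V]^+-\min\Big\{1,\frac{\eta}{2\sigma}\Big\}[V-E]^+,$$
where the last term is zero if $\sigma=0$. Under (4.1), we have
$$\|H\|\le\eta,\qquad V+H\succeq E,\qquad\|V+H-E\|=\Big[\sigma-\frac\eta2\Big]^+ . \tag{4.2}$$

For a step size $\alpha>0$, the direction $(\Delta U,\Delta y,\Delta S)$ is a solution of the linear system
$$\begin{aligned}
A_i\bullet\Delta U&=0,\qquad 1\le i\le m,\\
\sum_{i=1}^m\Delta y_iA_i-\alpha\,\Omega(\Delta U)+\Delta S&=\alpha\,\Omega(U-X),\\
D_U+D_S&=2H,
\end{aligned} \tag{4.3}$$
where $D_U:=D^{-1}\Delta UD^{-1}/\sqrt\mu$ and $D_S:=D\Delta SD/\sqrt\mu$. Its left-hand side is that of the usual Newton system, with $\alpha\Omega$ in place of $\Omega$. The new state is
$$U_+=U+\Delta U,\quad X_+=(1-\alpha)X+\alpha U_+,\quad y_+=y+\Delta y,\quad S_+=S+\Delta S. \tag{4.4}$$

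To reduce (4.3) to one equation, let $\Pi$ be the orthogonal projection onto
$$\mathcal L:=\{Y\in S^n:(DA_iD)\bullet Y=0,\ 1\le i\le m\}.$$
Define a self-adjoint operator $B$ on $\mathcal L$ and a matrix $G\in\mathcal L$ by
$$B(Y):=\Pi\big(D\,\Omega(DYD)\,D\big),\qquad G:=\frac{\Pi\big(D\,\Omega(U-X)\,D\big)}{\sqrt\mu}.$$
With $I$ the identity on $\mathcal L$, system (4.3) is equivalent to
$$(I+\alpha B)D_U=2\Pi H-\alpha G,\qquad D_U\in\mathcal L. \tag{4.5}$$
Indeed, a solution of (4.5) determines $D_S=2H-D_U$, and then a unique $\Delta y$.

**Definition 4.1.** *Let $\bar\alpha:=\Gamma^{-1/2}$. A solution $(\alpha,D_U)$ of (4.5) is* admissible *if*
$$0<\alpha\le\bar\alpha,\qquad I+\alpha B\succeq0,\qquad\|D_U\|\le20\eta,$$
*and at least one of the relations $\alpha=\bar\alpha$ and $\|D_U\|\ge6\eta$ holds.*

**Algorithm 1: Large-update IPM for QSDO**

```text
Input
    a threshold τ ≥ 10^4, an accuracy ε > 0, an update parameter 0 < θ < 1;
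    a strictly feasible triple (X⁰, y⁰, S⁰) and μ⁰ = λ_min(X⁰S⁰)
begin
    (X, y, S) := (X⁰, y⁰, S⁰);  U := X⁰;  μ := μ⁰
    while 4τμ > ε do                              (outer iteration)
        μ := (1 − θ)μ
        while Γ > τ do                            (inner iteration)
            find an admissible solution of (4.5)
            update (X, y, S) and U by (4.4)
        end do
    end do
    return (X, y, S)
end
```

## 5. Estimates for the Step Size

In this section, $\mu$ is fixed, and we consider a state satisfying (4.1) with $\Gamma>\tau\ge10^4$. In particular, $\bar\alpha\le10^{-2}$.

**Lemma 5.1.** *An admissible solution exists.*

*Proof.* Let $\alpha^*>0$ be the largest $\alpha\le\bar\alpha$ with $I+\alpha B\succeq0$. For $0\le\alpha<\alpha^*$, the operator $I+\alpha B$ is positive definite. Hence (4.5) has a unique solution $Y(\alpha)$, which is continuous in $\alpha$ and satisfies $\|Y(0)\|\le2\eta$.

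If $\|Y(\alpha)\|=6\eta$ for some $\alpha<\alpha^*$, that solution is admissible. Otherwise $\|Y(\alpha)\|<6\eta$ on $[0,\alpha^*)$, and a limit point $Y^*$ as $\alpha\uparrow\alpha^*$ solves (4.5) at $\alpha^*$. If $\alpha^*=\bar\alpha$, then $(\alpha^*,Y^*)$ is admissible. If $\alpha^*<\bar\alpha$, then $I+\alpha^*B$ is singular, and we add an element of its null space to $Y^*$ so that the norm becomes $6\eta$. □

This construction needs one spectral decomposition of $B$ and the solution of a scalar equation, just as a trust-region step does. For convex problems, linear solves suffice.

**Lemma 5.2.** *Let $\Omega$ be positive semidefinite. Solve (4.5) for $\alpha=\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ until $\|D_U\|\le20\eta$. The accepted solution is admissible, and the number of systems solved is at most $\bar\alpha/\alpha$.*

*Proof.* The search ends because $\|Y(0)\|\le2\eta$. If it ends at $\alpha=2^{-j}\bar\alpha$, it has solved $j+1\le2^j$ systems. Admissibility is clear for $j=0$, so let $j\ge1$.

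Put $W(\alpha)=\alpha(I+\alpha B)^{-1}G$. Since $B\succeq0$, for all $\alpha>0$ we have
$$\|Y(\alpha)+W(\alpha)\|\le2\eta,\qquad\|W(\alpha)\|\ge\tfrac12\|W(2\alpha)\|.$$
At the accepted value, $\|Y(2\alpha)\|>20\eta$. It follows in turn that $\|W(2\alpha)\|>18\eta$, $\|W(\alpha)\|>9\eta$ and $\|Y(\alpha)\|>7\eta$. □

From now on, $(\alpha,D_U)$ is any admissible solution.

**Lemma 5.3.** *Update (4.4) produces a state satisfying (4.1), and $\sigma_+\le[\sigma-\eta/2]^+$.*

*Proof.* Put $T=V+H$ and $Q=D_U-H$. Then
$$V+D_U=T+Q,\qquad V+D_S=T-Q,\qquad\|Q\|\le21\eta .$$
By (4.2) and Lemma 2.2, both $U_+$ and $S_+$ are positive definite. The matrix $U_+S_+/\mu$ is similar to $(T+Q)(T-Q)$, so the same lemma gives the bound on $\sigma_+$. It also gives (4.1), because $441\eta^2\le\eta/2$.

We have $U_+\in\mathcal F$, and $X_+$ is a convex combination of $X$ and $U_+$. Finally, the second equation of (4.3) says that
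$$\sum_i\Delta y_iA_i-\Omega(X_+-X)+\Delta S=0 .$$
Hence $(X_+,y_+,S_+)$ is strictly feasible. □

Define
$$Z:=U_+-X,\qquad q:=\frac{Z\bullet\Omega(Z)}{2\mu},\qquad g:=q-r .$$
The next lemma is the central estimate. It shows that a small step size yields a gain proportional to $1/\alpha$.

**Lemma 5.4.** *We always have $g\le2\eta^2/\alpha$. If $\|D_U\|\ge6\eta$, then $g\le-6\eta^2/\alpha$.*

*Proof.* Since $U-X=Z-\Delta U$ and $\Omega$ is self-adjoint,
$$\mu g=\Delta U\bullet\Omega(Z)-\tfrac12\Delta U\bullet\Omega(\Delta U).$$
By (4.3),
$$\alpha\,\Delta U\bullet\Omega(Z)=\Delta U\bullet\Delta S=\mu\,D_U\bullet(2H-D_U).$$
By $I+\alpha B\succeq0$,
$$\alpha\,\Delta U\bullet\Omega(\Delta U)=\mu\alpha\,D_U\bullet B(D_U)\ge-\mu\|D_U\|^2 .$$
Therefore $\alpha g\le2\eta\|D_U\|-\frac12\|D_U\|^2$. The right-hand side is at most $2\eta^2$, and it is at most $-6\eta^2$ when $\|D_U\|\ge6\eta$. □

We also need to bound the error caused by the imperfect centering of $(U,S)$.

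**Lemma 5.5.** *Let $\ell:=\Psi(U_+,S)-\Psi(U,S)$. Then*
$$(1+\alpha)\ell+2\alpha\Psi(U,S)\le19\sigma+500\eta^2 .$$

*Proof.* By (4.1) and Lemma 3.1,
$$\sigma^2\le\Psi(U,S)\le\|V-V^{-1}\|^2\le9\Big(\sigma^2+\frac{\eta^2}{4}\Big). \tag{5.1}$$
The matrix $N=V^{-1/2}D_UV^{-1/2}$ satisfies $\|N\|\le20\eta/(1-\eta/2)\le21\eta$. Using $-\log(1+t)\le-t+t^2$ for $|t|\le\frac12$, we obtain
$$\begin{aligned}
\ell&=V\bullet D_U-\log\det(E+N)\\
&\le(V-V^{-1})\bullet D_U+\|N\|^2\\
&\le60\eta\Big(\sigma+\frac\eta2\Big)+441\eta^2 .
\end{aligned}$$
As $\alpha\le10^{-2}$, this gives $(1+\alpha)\ell\le\sigma+476\eta^2$.

Next, $\sigma^2\le\Psi(U,S)\le\Gamma$ implies $\alpha\sigma\le1$. So (5.1) gives $2\alpha\Psi(U,S)\le18\sigma+\eta^2$. Adding the two estimates proves the lemma. □

Progress is measured by the potential function
$$\Phi:=\phi(X)+\phi(U)-2\phi^*+[r]^++\frac{19}{\eta}\,\sigma(\sigma+\eta), \tag{5.2}$$
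which is nonnegative at every state. It is used only in the analysis.

**Lemma 5.6.** *With $M:=20000$, we have*
$$\Phi\le M\Gamma+\frac\rho\mu\qquad\text{and}\qquad\Phi_+\le\Phi-\frac{\eta^2}{\alpha}.$$

*Proof.* By (3.3), $[r]^+\le\Gamma$ and $\sigma^2\le\Gamma$,
$$\Phi\le2\Gamma+\frac\rho\mu+19000\,\Gamma+19\sqrt\Gamma .$$
Since $\Gamma\ge1$, the first claim follows.

For the second claim, we estimate the terms of (5.2) in turn. We have $X_+-X=\alpha Z$ and $U_+-X_+=(1-\alpha)Z$. Identity (3.2) and the convexity of $\Psi(\cdot,S)$ give
$$\begin{aligned}
\phi(X_+)-\phi(X)&\le\alpha\big(\ell+\Psi(U,S)-\Psi(X,S)\big)+\alpha^2q,\\
\phi(U_+)-\phi(U)&=\ell+g .
\end{aligned}$$
Moreover, $r_+=(1-\alpha)^2q$. Since $\alpha\le\frac12$,
$$\alpha^2q+[r_+]^+\le\big(\alpha^2+(1-\alpha)^2\big)[q]^+\le(1-\alpha)[q]^+\le(1-\alpha)[r]^++[g]^+ .$$
By Lemma 5.3, $\sigma_+(\sigma_++\eta)\le\sigma^2$, so the last term of (5.2) decreases by at least $19\sigma$.

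Adding these relations and applying Lemma 5.5, we get
$$\begin{aligned}
\Phi_+-\Phi&\le-\alpha\Gamma+g+[g]^++(1+\alpha)\ell+2\alpha\Psi(U,S)-19\sigma\\
&\le-\alpha\Gamma+g+[g]^++500\eta^2 .
\end{aligned}$$

If $\alpha=\bar\alpha$, then $\alpha\Gamma=1/\alpha$, and Lemma 5.4 yields
$$-\alpha\Gamma+g+[g]^+\le-\frac{1-4\eta^2}{\alpha}\le-\frac{6\eta^2}{\alpha}.$$
Otherwise $\|D_U\|\ge6\eta$, and the same final bound follows from the second part of Lemma 5.4. In both cases, $500\eta^2\le5\eta^2/\alpha$ finishes the proof. □

## 6. Iteration Complexity

Invariant (4.1) holds initially, because the choice of $\mu^0$ gives $V\succeq E$. An update of $\mu$ multiplies $V$ by $(1-\theta)^{-1/2}>1$, so it preserves (4.1). Inner iterations preserve it by Lemma 5.3. The results of Section 5 therefore apply to every inner iteration.

We first count the iterations needed to return to the neighborhood $\Gamma\le\tau$.

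**Theorem 6.1.** *Let $\rho<\infty$ and $\tau\ge10^4$. Consider an outer iteration of Algorithm 1, and let $\mu$ and $\Gamma_0$ be the barrier parameter and the proximity just after the update. The number $L$ of its inner iterations satisfies*
$$L\le\sum_{j=0}^{L-1}\frac{\bar\alpha_j}{\alpha_j}\le\frac1{\eta^2}\Big(2M\sqrt{\Gamma_0}+\frac{\rho}{\mu\sqrt\tau}\Big). \tag{6.1}$$

*Proof.* We may assume that $\Gamma_0>\tau$. Put $R=\rho/\mu$, and define the nondecreasing function
$$\omega(s):=\max\Big\{\tau,\frac{s-R}{M}\Big\}^{1/2},\qquad s\ge0 .$$
If inner iteration $j$ is performed, then $\Gamma_j>\tau$, and Lemma 5.6 gives $\omega(\Phi_j)\le\sqrt{\Gamma_j}=1/\bar\alpha_j$. By the same lemma,
$$\int_{\Phi_{j+1}}^{\Phi_j}\frac{ds}{\omega(s)}\ \ge\ \bar\alpha_j(\Phi_j-\Phi_{j+1})\ \ge\ \eta^2\,\frac{\bar\alpha_j}{\alpha_j}\ \ge\ \eta^2 .$$
The sequence $\Phi_j$ is decreasing and lies in $[0,R+M\Gamma_0]$. Hence the sum of these integrals is at most
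$$\int_0^R\frac{ds}{\sqrt\tau}+\int_0^{M\Gamma_0}\sqrt{\frac Ms}\,ds=\frac R{\sqrt\tau}+2M\sqrt{\Gamma_0}.$$
This shows that $L$ is finite and proves (6.1). □

Summing over the outer iterations gives the main result.

**Theorem 6.2.** *Let $\Omega$ be self-adjoint with $\rho<\infty$, and let the strictly feasible starting triple satisfy (1.3). Let $1\le p\le\infty$, $0<\theta<1$ and $0<\epsilon\le n^{1/p}\mu^0$. With $\tau=10^4n^{1/p}$, Algorithm 1 returns a strictly feasible triple with $\|\lambda(XS)\|_p\le\epsilon$ after*
$$O\Big(\sqrt n\log\frac{2n\mu^0}{\epsilon}+n^{\frac1{2p}}\,\frac\rho\epsilon\Big)$$
*inner iterations. The implied constant depends only on $\theta$ and $\gamma$.*

*If $\Omega$ is positive semidefinite and the step size is chosen as in Lemma 5.2, then the total number of linear systems solved is $O\big(\sqrt n\log\frac{2n\mu^0}\epsilon\big)$.*

*Proof.* Let $K$ be the number of outer iterations, and put $\mu_k=(1-\theta)^k\mu^0$. Since $\epsilon<4\tau\mu^0$,
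$$1\le K\le\Big\lceil\frac1\theta\log\frac{4\tau\mu^0}\epsilon\Big\rceil=O\Big(\log\frac{2n\mu^0}{\epsilon}\Big),\qquad\frac{(1-\theta)\epsilon}{4\tau}<\mu_K\le\frac{\epsilon}{4\tau}.$$
On termination $\Gamma\le\tau$, so Lemma 3.2(i) gives $\|\lambda(XS)\|_p\le4\tau\mu_K\le\epsilon$.

At the starting state, $r=0$ and $V\succeq E$. Since $\psi(t)\le t^2$ for $t\ge1$, its proximity is at most $2X^0\bullet S^0/\mu^0\le2n/\gamma$. Before every later update of $\mu$, we have $\Gamma\le\tau\le10^4n$. By Lemma 3.2(ii), $\Gamma_0=O(n)$ in every outer iteration. Furthermore,
$$\sum_{k=1}^K\frac1{\mu_k}\le\frac1{\theta\mu_K}\le\frac{4\tau}{\theta(1-\theta)\epsilon}.$$
Summing (6.1) therefore gives $O(K\sqrt n+\sqrt\tau\,\rho/\epsilon)$, which is the stated bound.

If $\Omega$ is positive semidefinite, then $\rho=0$. By Lemma 5.2, the middle expression in (6.1) bounds the number of systems solved, which proves the last claim. □

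**Remark 6.1.** Theorem 6.2 covers the starting points used for the $O(\sqrt n\log n\log\frac n\epsilon)$ bound in [15]. The kernel there is
$$\psi_k(t)=\frac{t^2-1}2+\int_t^1\frac4{(1+x)^2}\tan^{2k}\Big(\frac\pi{2+2x}\Big)dx,$$
with $k\ge1$ of order $\log n$. With the initial barrier parameter normalized to one, the start satisfies $\sum_i\psi_k(t_i)=O(n)$, where $t_i^2=\lambda_i(X^0S^0)$.

By [15, Lemma 3.3], $\psi_k(t)\ge\frac12(t-1)^2$, so $X^0\bullet S^0=O(n)$. By [15, Lemma 3.1], the tangent is at least $1/(\pi x)$ on $(0,1]$. Integration over $[t,2t]$ then gives, for $t\le1/(2\pi)$,
$$\psi_k(t)\ge-\tfrac12+t(2\pi t)^{-2k}\ge-\tfrac12+\tfrac1{2\pi}(2\pi t)^{-k}.$$
Hence all $t_i$ are bounded below by a positive constant. So (1.3) holds with a constant $\gamma$ and with $\mu^0=\Theta(1)$.

For a bounded feasible set, the analytic center supplies a starting point. The bound can then be expressed in the relative accuracy used by Ye [18].

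**Corollary 6.1.** *Let $\Omega$ be any self-adjoint operator. Suppose that $\mathcal F$ is bounded and contains a positive definite matrix, that its analytic center $X^0$ is given, and that $\Delta:=\max_{\mathcal F}f-\min_{\mathcal F}f>0$. For $0<\xi\le1$ and $1\le p\le\infty$, a strictly feasible triple with $\|\lambda(XS)\|_p\le\xi\Delta$ is obtained by Algorithm 1, with suitable inputs, in*
$$O\Big(\sqrt n\log\frac{2n}{\xi}+\frac{n^{1/(2p)}}{\xi}\Big)$$
*inner iterations. The implied constant is absolute.*

*Proof.* For $Y,Z\in\mathcal F$,
$$-\tfrac18(Y-Z)\bullet\Omega(Y-Z)=f\Big(\frac{Y+Z}2\Big)-\frac{f(Y)+f(Z)}2\le\Delta,$$
so $\rho\le8\Delta$.

Put $J=(X^0)^{1/2}$. Let $G_0$ be the projection of $J\nabla f(X^0)J$ onto the orthogonal complement of the matrices $JA_iJ$. If $G_0\ne0$, the two points $J(E\pm G_0/\|G_0\|)J$ are feasible, and their objective values differ by $2\|G_0\|$. Thus $\|G_0\|\le\Delta/2$.

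Since $X^0$ maximizes $\log\det$ on $\mathcal F$, its inverse lies in the span of the $A_i$. Consequently,
$$S^0:=J^{-1}\big(G_0+\tfrac32\Delta E\big)J^{-1}$$
satisfies the equation of (D) for some $y^0$. The eigenvalues of $X^0S^0$ lie in $[\Delta,2\Delta]$. Now apply Theorem 6.2 with $\gamma=\theta=\frac12$ and $\epsilon=\xi\Delta$. □

The construction works equally well when $\Delta$ is any known upper bound on the range of $f$.

**Remark 6.2.** All proofs remain valid when $S^n$ is replaced by the diagonal matrices, because every matrix formed by the algorithm is then diagonal. The same bounds therefore hold for quadratic programs with constraints $Ax=b$, $x\ge0$ in $n$ variables.

## 7. Conclusion

We have extended the large-update complexity theorem for CQSDO to all self-adjoint quadratic terms with finite nonconvexity $\rho$. From a start satisfying (1.3), and for $10^4\le\tau=O(n)$, recentering after a large update takes $O\big(\sqrt n+\rho/(\mu\sqrt\tau)\big)$ iterations. A wider neighborhood thus lowers the cost of nonconvexity, and this is the source of the coefficient $n^{1/(2p)}$ in Theorem 6.2.

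The results are worst-case bounds with unoptimized constants, and no numerical experiments were carried out. We have not shown that the exponent $1/(2p)$ is optimal, or that second-order conditions can be certified within the same bound.
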